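# On convergence of loosely consistent emphatic temporal-difference learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loosely consistent emphatic temporal-difference (TD) learning is designed to recover the on-policy TD solution from a single off-policy trajectory, for arbitrary linear features. Its expected update is known to have the correct limit. We determine when the iterates themselves converge. For noisy rewards we give necessary and sufficient conditions for convergence to the on-policy solution, both in probability and almost surely.

The answer differs from what the expected update suggests. With a constant step size the iterates converge in probability and are almost surely unbounded. With step size $1/t$ they converge almost surely to a wrong limit. Almost sure consistency holds in a narrow range in between. For the polynomial step sizes that are consistent, the probability of an error larger than $\varepsilon$ after $n$ steps has exact order $\min\{1,1/(\varepsilon\log n)\}$. The proofs treat the follow-on trace as a perpetuity whose tail index tends to one.

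**Keywords:** off-policy reinforcement learning; emphatic TD learning; importance sampling; stochastic approximation; perpetuity

**AMS subject classifications:** Primary: 68T05, 62L20, Secondary: 60H25, 90C40

## 1 Introduction

In off-policy evaluation an agent follows a behaviour policy and estimates the value function of a different target policy. With function approximation, the result of TD learning depends on how the states are weighted. The stationary distribution of the target policy gives a stable method with an error guarantee [23]. The distribution of the behaviour policy may cause divergence [1]. It is therefore a long-standing aim to compute the *on-policy* solution from off-policy data.

Products of importance ratios achieve this in episodic problems [20], but along a single infinite trajectory they degenerate. Emphatic TD learning [22, 9] discounts the products. It converges [24], though in general to a different solution. Methods that learn the ratio of the two stationary distributions [8] need a second approximator that can represent this ratio.

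He, Che, Wan and Mahmood [10] proposed to let the discounting of the products fade with time. Their algorithms, AETD and more generally LC-ETD, need only one extra scalar. They proved that the expected update converges to that of on-policy TD($\lambda$), and called this *loose consistency*. Whether the algorithms are consistent has, to our knowledge, remained open. We settle this question.

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. At time $t\in\mathbb N_0$ the agent is in state $S_t$ and draws $A_t\sim\mu(\cdot|S_t)$. It moves to $S_{t+1}\sim p(\cdot|S_t,A_t)$ and receives a reward $R_t$. Given $\mathcal G=\sigma(S_t,A_t:t\ge0)$ the rewards are independent, and the law of $R_t$ has bounded support and depends only on $(S_t,A_t,S_{t+1})$. The law of $S_0$ is arbitrary.

Let $\pi$ be the target policy and $P$ its state transition matrix. Let $\Phi$ be the matrix whose rows are the features $\phi(s)\in\mathbb R^d$. We assume throughout that

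- $\pi\neq\mu$, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$,
- $P$ is irreducible and $\Phi$ has rank $d$.

Fix a discount factor $\gamma\in[0,1)$ and $\lambda\in[0,1]$. Write $\rho(s,a)=\pi(a|s)/\mu(a|s)$, $\rho_t=\rho(S_t,A_t)$ and $\phi_t=\phi(S_t)$. Starting from $F_0=1$, $e_{-1}=0$ and any $\theta_0\in\mathbb R^d$, the algorithm is

$$
\begin{aligned}
F_t&=(1-g_t)\rho_{t-1}F_{t-1}+g_t,\\
e_t&=\gamma\lambda\rho_{t-1}e_{t-1}+\big((1-\lambda h_t)F_t+\lambda g_t\big)\phi_t,\\
\theta_{t+1}&=\theta_t+\alpha_t\rho_te_t\big(R_t+\gamma\phi_{t+1}^T\theta_t-\phi_t^T\theta_t\big).
\end{aligned}\tag{1.1}
$$

The scalar $F_t$ is the *follow-on trace*. LC-ETD uses $g_t=g_0(t+1)^{-\nu}$ and $h_t=h_0(t+1)^{-\nu}$ with $\nu,g_0,h_0\in(0,1]$. AETD is the case $\nu=g_0=h_0=1$. The on-policy solution, denoted $\theta^*$, is recalled in Section 1.1.

Necessary conditions require some noise: if all rewards vanish and $\theta_0=0$, then $\theta_t=\theta^*$ for all $t$. We use the following assumption, and only for the negative statements.

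**(R)** There is a state $s^\circ$ with $\phi(s^\circ)\ne0$ such that every possible transition into or out of $s^\circ$ has a non-degenerate reward law.

**Theorem 1.** *Consider LC-ETD with positive non-increasing step sizes satisfying $\alpha_t/\alpha_{t+1}=1+O(1/t)$, and assume (R).*

*(i) $\theta_t\to\theta^*$ in probability if and only if $\sum_t\alpha_tt^{-\nu}\log t=\infty$.*

*(ii) $\theta_t\to\theta^*$ almost surely if and only if*
$$\sum_t\alpha_tt^{-\nu}\log t=\infty\quad\text{and}\quad\sum_t\alpha_tt^{-\nu}<\infty .$$

*(iii) Let $\alpha_t=\alpha_0(t+1)^{-b}$ with $0\le b\le1-\nu$. Then $\limsup_t|\theta_t|=\infty$ almost surely. Moreover, there are $c,C,\varepsilon_0,n_0>0$ such that for all $n\ge n_0$ and $\varepsilon\in(0,\varepsilon_0]$*
$$c\min\Big\{1,\frac1{\varepsilon\log n}\Big\}\le\mathbb P\big[|\theta_n-\theta^*|>\varepsilon\big]\le\frac C{\varepsilon\log n}.$$

Thus no step size of the form $\alpha_0(t+1)^{-b}$ gives almost sure consistency. In case (iii), accuracy $\varepsilon$ with failure probability $\delta$ takes $\exp(\Theta(1/(\varepsilon\delta)))$ steps, for small $\varepsilon$ and $\delta$.

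Theorem 1 is a special case of Theorems 2–4 in Section 2, which allow general schedules $g_t\to0$. Earlier work is discussed further in Remarks 1 and 2 and in Section 2.1. The proofs are in Section 3.

### 1.1 The on-policy solution

Let $d_\pi$ be the stationary distribution of $P$, let $D_\pi=\operatorname{diag}(d_\pi)$, and let $r_\pi(s)$ be the expected reward in state $s$ under $\pi$. Then $\theta^*=\mathbf A^{-1}\mathbf b$, where
$$\mathbf A=\Phi^TD_\pi(I-\gamma\lambda P)^{-1}(I-\gamma P)\Phi,\qquad\mathbf b=\Phi^TD_\pi(I-\gamma\lambda P)^{-1}r_\pi .$$
On $L^2(d_\pi)$ the operator $I-(I-\gamma\lambda P)^{-1}(I-\gamma P)$ has norm at most $\gamma(1-\lambda)/(1-\gamma\lambda)<1$. Hence, as in [23], there is $c>0$ with
$$x^T\mathbf Ax\ge c|x|^2,\qquad x\in\mathbb R^d.\tag{1.2}$$

### 1.2 General schedules

From now on the deterministic sequences in (1.1) are only required to satisfy the following.

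- $\alpha_t>0$ and $g_t\in(0,1]$ are non-increasing, and $g_t\to0$.
- $\alpha_t/\alpha_{t+1}$ and $g_t/g_{t+1}$ are $1+O(1/t)$, and $\alpha_tg_t=O(t^{-\xi})$ for some $\xi>0$.
- $h_t\in[0,1]$, $\limsup_t\lambda h_t<1$ and $h_{t+1}-h_t=O(1/t)$.

Put
$$a_t=\alpha_tg_t,\qquad\ell_t=\min\{1/g_t,\log(t+3)\},\qquad\tau_t=a_t\ell_t,\qquad\tau(m,n)=\sum_{t=m}^{n-1}\tau_t .$$
Note that $\ell_t$ increases to infinity and $\tau_t\to0$.

For $q\ge0$ let $\Lambda(q)$ be the logarithm of the spectral radius of the irreducible matrix
$$Q_q(s,s')=\sum_{a:\,\pi(a|s)>0}\mu(a|s)\rho(s,a)^q\,p(s'|s,a).$$
The function $\Lambda$ is smooth and convex. Since $Q_0$ is substochastic and $Q_1=P$, we have $\Lambda(0)\le0=\Lambda(1)$. Differentiating the Perron eigenvalue gives
$$\Lambda'(1)=\mathcal I:=\sum_sd_\pi(s)\,\mathrm{KL}\big(\pi(\cdot|s)\,\|\,\mu(\cdot|s)\big)>0 .$$
Therefore $\Lambda<0$ on $(0,1)$, and $\Lambda(q)/q$ has positive derivative on $[1,\infty)$. So for $g$ in some interval $[0,g_*]$ there is a unique $\kappa=\kappa(g)\in[1,3/2]$ with
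$$(1-g)^{\kappa}e^{\Lambda(\kappa)}=1.\tag{1.3}$$
The function $\kappa$ is smooth and increasing, with $\kappa(g)=1+g/\mathcal I+O(g^2)$. We write $\kappa_t=\kappa(\min\{g_t,g_*\})$.

## 2 Results

Two series decide the asymptotic behaviour:
$$\Sigma_1=\sum_t\tau_t,\qquad\Sigma_2=\sum_ta_t^{\kappa_t}.$$
If $\Sigma_2=\infty$, then $\Sigma_1=\infty$.

**Theorem 2.**

*(a) If $\Sigma_1<\infty$, then $\theta_t$ converges almost surely. Under (R) the limit is almost surely different from $\theta^*$.*

*(b) If $\Sigma_1=\infty$, then $\theta_t\to\theta^*$ in probability. If in addition $\Sigma_2<\infty$, then $\theta_t\to\theta^*$ almost surely.*

*(c) If $\Sigma_2=\infty$ and (R) holds, then $\limsup_t|\theta_t|=\infty$ almost surely.*

**Remark 1.** Yu [24] proved almost sure convergence of emphatic TD($\lambda$) for step sizes of order $1/t$. For larger step sizes she obtained weaker modes of convergence for projected versions [25], also covering the variant of [9] with a fixed decay parameter. Traces truncated at a fixed length are analysed in [26]. In these results the limit is in general not $\theta^*$.

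The ODE method of [15] handles unbounded traces; see [16] for two time scales. It requires time-homogeneous Markov noise that satisfies a law of large numbers with finite mean. In (1.1) we have $\mathbb EF_t=1$ while $F_t\to0$ in probability, so the trace is not even uniformly integrable. Conditions that match a summable power of the step sizes to the moments of unbiased noise are studied in [17]. Here the exponent $\kappa_t$ tends to one, and the usual condition $\sum_t\alpha_t=\infty$ changes as well.

**Example 1.** For LC-ETD with $\nu>1/2$, and so for AETD, the Cauchy–Schwarz inequality shows that $\sum_t\alpha_t^2<\infty$ implies $\Sigma_1<\infty$. Under (R), every Robbins–Monro schedule allowed in Section 1.2 therefore leads to a wrong limit. For any $\nu\in(0,1]$ and $\alpha_t\asymp t^{\nu-1}(\log t)^{-b}$, almost sure consistency holds under (R) exactly for $1<b\le2$.

**Example 2.** Let $\alpha_t\asymp1/t$ and $g_t\asymp(\log t)^{-b}$ with $0<b<1$. Then $\Sigma_1=\infty$ and $\Sigma_2<\infty$ for every model. So this schedule is almost surely consistent without any knowledge of the environment.

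Near the boundary the model matters. If $\alpha_t=(\log t)/t$ and $g_t=b\log\log t/\log t$ for large $t$, then $a_t^{\kappa_t}\asymp t^{-1}(\log t)^{-b/\mathcal I}\log\log t$. Under (R), almost sure consistency holds exactly for $b>\mathcal I$.

We turn to the speed of convergence. In the rest of the paper $c,C$ are positive constants that may change from line to line, and $t_0$ is a sufficiently large fixed time. They may depend on the model, the schedules and $\theta_0$. They never depend on time indices or on $\varepsilon$.

**Theorem 3.** *For all $t_0\le m<n$ and $\varepsilon\in(0,1]$,*
$$\mathbb P\big[|\theta_n-\theta^*|>\varepsilon\big]\le\frac C{\varepsilon\ell_m}+\frac{C}{\tau(m,n)}\Big(\log\frac e\varepsilon+\sum_{t<m}a_t\Big).$$

The next theorem shows that no step sizes allowed in Section 1.2 make LC-ETD faster than logarithmic.

**Theorem 4.** *Assume (R) and $g_t=O(1/\log t)$. There are $\varepsilon_0,n_0>0$ such that for all $n\ge n_0$ and $\varepsilon\in(0,\varepsilon_0]$,*
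$$\mathbb P\big[|\theta_n-\theta^*|>\varepsilon\big]\ge c\min\Big\{1,\frac1{\varepsilon\log n}\Big\}.$$

**Remark 2.** Theorem 4 concerns the algorithm (1.1) and is not a minimax bound. For the long-run average reward, importance weights over windows of logarithmic length give polynomial rates [11]. For more slowly decaying $g_t$ we prove only the upper bound. For the first schedule of Example 2 it gives an error $O((\log n)^{-b})$ in probability.

*Proof of Theorem 1.* For LC-ETD we have $\ell_t\asymp\log t$ and $(\kappa_t-1)\log a_t\to0$. Hence $\tau_t\asymp\alpha_tt^{-\nu}\log t$ and $a_t^{\kappa_t}\asymp\alpha_tt^{-\nu}$. Theorem 2 gives (i), (ii) and the first claim of (iii). The lower bound in (iii) is Theorem 4.

For the upper bound take $m=\lceil\sqrt n\rceil$ in Theorem 3. Since $a_t\asymp t^{-b-\nu}$ with $b+\nu\le1$,
$$1+\sum_{t<m}a_t\le C\sum_{t=m}^{n-1}a_t\le\frac{C\,\tau(m,n)}{\log n}.$$
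It remains to use $\log(e/\varepsilon)\le1/\varepsilon$. ∎

### 2.1 Connection to critical perpetuities

If $g_t=g$ is constant, then $W_t=F_t/g$ satisfies $W_{t+1}=(1-g)\rho_tW_t+1$. This is a perpetuity recursion with Markov-dependent coefficients. Equation (1.3) defines its tail index in the sense of Kesten and Goldie [12, 7]; see [21] for the Markov case and [3] for a general account.

For AETD, $(t+1)F_t$ satisfies this recursion exactly, with $g=0$. Up to an additive constant it is the Shiryaev–Roberts statistic of change-point detection [19]. Its tail index is one. The situation thus resembles the St. Petersburg game, where a weak law with a logarithmic normalisation holds [5] and no strong law does [4].

This suggests a heuristic reading of Theorem 2. The actual step size is the random variable $u_t=\alpha_tF_t$. Only its values below one produce a useful drift, and their contribution has order $\tau_t$. Values above one occur at rate $a_t^{\kappa_t}$ and throw the iterate far away. When $\Sigma_2=\infty$ this happens infinitely often, but the iterate recovers much faster than the next disturbance arrives.

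The proofs need bounds that are uniform as $g\to0$, and we derive them directly. We use Poisson equations and perturbed Lyapunov functions, standard tools of stochastic approximation [2, 13]. Here the Poisson equation is that of the *target* chain, and the Lyapunov function is logarithmic. Two further potentials account for the large values of $u_t$ and for the drift. In the negative results we condition on the path of the chain, so that results on sums of independent variables apply to the rewards. This is done for discounted returns in [6].

## 3 Proofs

Let $\mathcal F_t$ be generated by $S_0,A_0,R_0,\dots,S_t$, and let $\mathbb E_s$ refer to $S_0=s$. Put
$$x_t=\theta_t-\theta^*,\quad u_t=\alpha_tF_t,\quad\bar u_t=\min\{u_t,1\},\quad\rho_{k,t}=\rho_k\cdots\rho_{t-1},\quad\bar\rho=\max\rho,$$
with $\rho_{t,t}=1$. The assumptions of Section 1.2 give $a_t\ge ct^{-C}$. They also give $\alpha_k\le C\alpha_t$ and $g_k\le Cg_t$ for $t/2\le k\le t$.

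Unrolling (1.1) yields
$$u_t=\sum_{k=0}^t\alpha_tg_k\prod_{j=k+1}^t(1-g_j)\,\rho_{k,t},\tag{3.1}$$
where $g_0$ is to be read as $1$. With $\beta_t=(1-g_{t+1})\alpha_{t+1}/\alpha_t$ we have
$$u_{t+1}=\beta_t\rho_tu_t+a_{t+1},\qquad1-C/\ell_t\le\beta_t\le1,\qquad a_t\le u_t,\qquad u_{t+1}\le Cu_t.\tag{3.2}$$
For large $t$, (1.1) gives
$$\frac{|e_t|}{F_t}\le\frac{\gamma}{1-g_t}\,\frac{|e_{t-1}|}{F_{t-1}}+C.$$
Since $\gamma<1$ and $g_t\to0$, it follows that
$$\alpha_t|e_t|\le Cu_t,\qquad|x_{t+1}-x_t|\le Cu_t(1+|x_t|).\tag{3.3}$$

Let $\psi_q$ be the right Perron vector of $Q_q$, normalised to have largest entry one. By continuity its entries are at least some $\psi_*>0$ for all $q\in[0,3/2]$. For $q>0$ we have $\mathbb E_s\rho_{0,j}^q=(Q_q^j\mathbf 1)(s)$. Hence
$$\mathbb E_s\rho_{0,j}=1,\qquad\mathbb E_s\rho_{0,j}^q\le Ce^{-cj}\quad\text{for }q\in\{\tfrac14,\tfrac12,\tfrac34\}.\tag{3.4}$$
In particular, for $y\in(0,1]$,
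$$\sum_{j\ge0}\max_s\mathbb E_s\min\{1,y\rho_{0,j}\}\le\sum_{j\ge0}\min\{y,Cy^{1/2}e^{-cj}\}\le Cy\log(e/y).\tag{3.5}$$
For $g\in[0,g_*]$ write $T_j=(1-g)^j\rho_{0,j}$ and $\kappa=\kappa(g)$. By (1.3),
$$T_j^\kappa\,\psi_\kappa(S_j),\ j\ge0,\quad\text{is a martingale.}\tag{3.6}$$

### 3.1 The size of the trace

Let $\omega(v)=\min\{v^2,v^{1/2}\}$. Then $\omega(v+v')\le4\omega(v)+4\omega(v')$ for $v,v'\ge0$.

**Proposition 1.** *For $t\ge t_0$ and $\varepsilon\in(0,1]$,*
$$\mathbb E\,\omega(u_t/\varepsilon)\le C(a_t/\varepsilon)^{\kappa_t},\qquad\mathbb E\,\bar u_t\le C\tau_t .$$

*Proof.* We first show that, uniformly in $g\in[0,g_*]$,
$$\sum_{j\ge0}\mathbb P_s[T_j>y]\le Cy^{-\kappa},\qquad y>0.$$
For $y<1$ the sum is at most $Cy^{-1/2}$ by (3.4). For $y\ge1$ let $\sigma$ be the first $j$ with $T_j>y$. Then $\mathbb P_s[\sigma<\infty]\le Cy^{-\kappa}$ by (3.6), and $T_\sigma\le\bar\rho y$. By (3.4) the conditional expected number of exceedances from time $\sigma$ on is at most $C$. The claim follows.

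Let $f(v)=\min\{v^{7/4},v^{1/2}\}$. Since $\kappa\in[1,3/2]$, integration gives
$$\sum_{j\ge0}\mathbb E_sf(yT_j)\le Cy^\kappa\int_0^\infty f'(v)v^{-\kappa}\,dv\le Cy^\kappa,\qquad y>0.\tag{3.7}$$

Now fix $t$ and take $g=g_t$. Splitting (3.1) at $k=t/2$ gives
$$u_t\le Ca_t\sum_{j=0}^t(1-g)^j\rho_{t-j,t}+u',\qquad u'=\alpha_0\sum_{k<t/2}\rho_{k,t}.\tag{3.8}$$
By (3.4), $\mathbb E\sqrt{u'}\le Ce^{-ct}\le Ca_t^{3/2}$. Let $Y_j=(a_t/\varepsilon)(1-g)^j\rho_{t-j,t}$. The large terms satisfy
$$\Big(\sum_jY_j1_{\{Y_j>1\}}\Big)^{1/2}\le\sum_jf(Y_j),$$
and the small terms satisfy
$$\Big(\sum_jY_j1_{\{Y_j\le1\}}\Big)^2\le2\sum_{j\le j'}Y_j1_{\{Y_j\le1\}}Y_{j'}^{3/4}\le2\sum_{j\le j'}f(Y_j)\,\rho_{t-j',t-j}^{3/4}.$$
The last factor is $\mathcal F_{t-j}$-measurable, and
$$\mathbb E[f(Y_j)\mid\mathcal F_{t-j}]\le\sum_s\mathbb E_sf(a_tT_j/\varepsilon).$$
So (3.4) and (3.7) give $\mathbb E\,\omega(\sum_jY_j)\le C(a_t/\varepsilon)^{\kappa_t}$. Together with (3.8) and $\mathbb E\,\omega(u'/\varepsilon)\le C\varepsilon^{-1/2}a_t^{3/2}$, this proves the first bound.

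Induction shows $\mathbb EF_t=1$, so $\mathbb E\bar u_t\le\alpha_t=a_t/g_t$. Subadditivity of $\min\{1,\cdot\}$, (3.8) and (3.5) give $\mathbb E\bar u_t\le Ca_t\log t$. These two estimates prove the second bound. ∎

The next proposition is a lower bound of the same order, valid up to the drift of a small potential.

**Proposition 2.** *There is an adapted process $(H_t)$ such that for $t\ge t_0$*
$$0\le H_t\le a_t^{3/4},\qquad C\bar u_t\ge c\tau_t+H_t-\mathbb E[H_{t+1}\mid\mathcal F_t].$$

*Proof.* Choose $c_0>0$ with $c_0\log\bar\rho\le\xi/8$. Put $L_k=\lceil c_0\ell_k\rceil$ and
$$H_t=\sum_{k\le t}a_k\rho_{k,t}(k+L_k-t)^+,\qquad\underline u_t=\sum_{k:\,k\le t<k+L_k}a_k\rho_{k,t}.$$
Since $\mathbb E[\rho_t\mid\mathcal F_t]=1$,
$$\underline u_t=a_{t+1}L_{t+1}+H_t-\mathbb E[H_{t+1}\mid\mathcal F_t],$$
and $a_{t+1}L_{t+1}\ge c\tau_t$.

Every index $k$ that contributes satisfies $t-k\le c_0\ell_k\le c_0\log(t+3)$. Thus, for large $t$,
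$$\underline u_t\le H_t\le Ca_t\,t^{\xi/8}\log^2t\le a_t^{3/4}\le1 .$$
Such an index also satisfies $\alpha_t\ge c\alpha_k$ and $\prod_{j=k+1}^t(1-g_j)\ge(1-g_k)^{c_0/g_k}\ge c$. So (3.1) gives $\underline u_t\le Cu_t$. Hence $\underline u_t\le C\bar u_t$. ∎

### 3.2 Convergence: Proofs of Theorems 3 and 2(b)

We first identify the drift.

**Proposition 3.** *There are $\mathcal F_t$-measurable affine maps $U_t:\mathbb R^d\to\mathbb R^d$, with all coefficients bounded by $Cu_t$, such that for $t\ge t_0$*
$$\Big|\mathbb E\big[x_{t+1}-x_t+U_{t+1}(x_t)-U_t(x_t)\mid\mathcal F_t\big]+(1-\lambda h_t)u_t\mathbf Ax_t\Big|\le C\Big(a_t+\frac{u_t}{\ell_t}\Big)(1+|x_t|).$$

*Proof.* For $x\in\mathbb R^d$ define the following functions on $\mathcal S$:
$$\delta_x=r_\pi+(\gamma P-I)\Phi(\theta^*+x),\qquad\Delta_x=(I-\gamma\lambda P)^{-1}\delta_x,\qquad f_x(s)=\phi(s)\Delta_x(s).$$
The $d_\pi$-mean of $f_x$ is $-\mathbf Ax$. As $P$ is irreducible, the equation $(I-P)\hat f_x=f_x+\mathbf Ax$ has a unique solution with $d_\pi$-mean zero. This solution is affine in $x$. With $\tilde u_t=(1-\lambda h_t)u_t$ put
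$$U_t(x)=\alpha_te_t\Delta_x(S_t)+\tilde u_t(\hat f_x-f_x)(S_t).$$
The bound on the coefficients follows from (3.3).

By (1.1), (3.2) and the regularity of the schedules, up to errors $O(a_t+u_t/\ell_t)$ we have
$$\tilde u_{t+1}=\rho_t\tilde u_t,\qquad\alpha_{t+1}e_{t+1}=\rho_t\big(\gamma\lambda\alpha_te_t+\tilde u_t\phi_{t+1}\big).$$
Hence, up to an error $O((a_t+u_t/\ell_t)(1+|x|))$,
$$U_{t+1}(x)=\rho_t\big(\gamma\lambda\alpha_te_t\Delta_x(S_{t+1})+\tilde u_t\hat f_x(S_{t+1})\big).$$
For any function $\varphi$ on $\mathcal S$ we have $\mathbb E[\rho_t\varphi(S_{t+1})\mid\mathcal F_t]=P\varphi(S_t)$. So, up to an error of the same order,
$$\mathbb E[U_{t+1}(x)\mid\mathcal F_t]-U_t(x)=-\alpha_te_t\delta_x(S_t)-\tilde u_t\mathbf Ax .$$
Take $x=x_t$ and add $\mathbb E[x_{t+1}-x_t\mid\mathcal F_t]=\alpha_te_t\delta_{x_t}(S_t)$. ∎

Fix $\varepsilon\in(0,1]$ and let
$$v_t=u_t/\varepsilon,\qquad N(x)=\sqrt{\varepsilon^2+|x|^2},\qquad V(x)=\log\big(N(x)/\varepsilon\big).$$
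Then $|\nabla V|\le1/N$, $|\nabla^2V|\le1/N^2$ and $1+|x|\le2N(x)/\varepsilon$. Since $N$ is 1-Lipschitz, (3.3) gives a constant $C_1\ge1$ with
$$|x_{t+1}-x_t|\le C_1v_tN(x_t),\qquad V(x_{t+1})-V(x_t)\le\log(1+C_1v_t).\tag{3.9}$$

**Proposition 4.** *There are an adapted process $(J_t)$ and martingale differences $(D_t)$ such that for $t\ge t_0$ we have $J_t^2+D_{t+1}^2\le C\omega(v_t)$ and*
$$V(x_{t+1})-V(x_t)\le-\Big(\frac{c|x_t|^2}{N(x_t)^2}-\frac C{\varepsilon\ell_t}\Big)\bar u_t+\frac{Ca_t}\varepsilon+J_t-J_{t+1}+D_{t+1}.$$

*Proof.* Let $\chi(v)=\min\{v^2,v^{1/4}\}$ and $v_*=1/(2C_1)$. The function $k_t(x)=\langle\nabla V(x),U_t(x)\rangle$ satisfies $|k_t(x)|\le Cv_t$ and $|\nabla k_t(x)|\le Cv_t/N(x)$. Put
$$K_t=k_t(x_t)1_{\{v_t\le v_*\}}.$$

*Small steps.* Let $v_t\le v_*$. Then $N\ge N(x_t)/2$ on the segment from $x_t$ to $x_{t+1}$. By (3.9), Taylor's formula for $V$ has remainder $O(v_t^2)$. Since $v_{t+1}\le Cv_t$, also $|k_{t+1}(x_{t+1})-k_{t+1}(x_t)|\le Cv_t^2$. Dropping the indicator in $K_{t+1}$ costs at most $Cv_{t+1}^2/v_*\le Cv_t^2$. Therefore
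$$V(x_{t+1})+K_{t+1}-V(x_t)-K_t\le X_{t+1}+C\chi(v_t),$$
where
$$X_{t+1}=\big\langle\nabla V(x_t),\,x_{t+1}-x_t+U_{t+1}(x_t)-U_t(x_t)\big\rangle,\qquad|X_{t+1}|\le Cv_t .$$
Here $u_t=\bar u_t$ and $\nabla V(x)=x/N(x)^2$. So Proposition 3 and (1.2) give
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le\Gamma_t:=-\Big(\frac{c|x_t|^2}{N(x_t)^2}-\frac C{\varepsilon\ell_t}\Big)\bar u_t+\frac{Ca_t}\varepsilon .$$

*Large steps.* Let $v_t>v_*$. Then $K_t=0$, $|K_{t+1}|\le C$, $\Gamma_t\ge-C$ and $\chi(v_t)\ge c$. By (3.9) the same increment is at most $\Gamma_t+C\chi(v_t)$.

Put $D'_{t+1}=(X_{t+1}-\mathbb E[X_{t+1}\mid\mathcal F_t])1_{\{v_t\le v_*\}}$. In both cases, for some constant $C_2$,
$$V(x_{t+1})+K_{t+1}-V(x_t)-K_t\le\Gamma_t+C_2\chi(v_t)+D'_{t+1}.\tag{3.10}$$

*Removing $\chi$.* Define the potential
$$G(v,s)=\sum_{j\ge0}\mathbb E_s\chi(v\rho_{0,j}).$$
By (3.7) with $g=0$ and by (3.4),
$$G(v,s)\le C\min\{v,v^{1/4}\}=C\omega(v)^{1/2}.$$
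The function $G(\cdot,s)$ is non-decreasing. It satisfies $G(v',s)\le(v'/v)^2G(v,s)$ for $v'\ge v>0$, because $\chi$ does. It is thus locally Lipschitz with derivative at most $2G(v,s)/v\le C$. Hence it is Lipschitz on $[0,\infty)$.

By the Markov property,
$$D''_{t+1}=G(\rho_tv_t,S_{t+1})-G(v_t,S_t)+\chi(v_t)$$
is a martingale difference. It is bounded by $C\omega(v_t)^{1/2}$. Since $v_{t+1}\le\rho_tv_t+a_t/\varepsilon$,
$$G(v_{t+1},S_{t+1})-G(v_t,S_t)\le-\chi(v_t)+Ca_t/\varepsilon+D''_{t+1}.$$
Add $C_2$ times this inequality to (3.10). The claim follows with $J_t=K_t+C_2G(v_t,S_t)$ and $D_t=D'_t+C_2D''_t$. ∎

*Proof of Theorem 3.* It suffices to bound $\mathbb P[|x_n|>2\varepsilon]$. We may assume $\varepsilon\ell_m\ge C_3$ for a large constant $C_3\ge1$, since otherwise the bound is trivial. Let
$$Z_t=\omega(v_t)+a_t^{3/2}.$$
For $t\ge m$ we have $a_t/\varepsilon\le\tau_t\le1$. So Proposition 1 gives
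$$\mathbb EZ_t\le C(a_t/\varepsilon)^{\kappa_t}\le\frac{C\tau_t}{\varepsilon\ell_m}.\tag{3.11}$$

Let $t\ge m$ and $|x_t|>\varepsilon$. If $C_3$ is large, the bracket in Proposition 4 is at least a positive constant. Insert Proposition 2 and absorb the term $Ca_t/\varepsilon\le C\tau_t/C_3$. For some $c_1>0$ this gives
$$V(x_{t+1})-V(x_t)\le-c_1\tau_t+\tilde J_t-\tilde J_{t+1}+M_{t+1}-M_t\qquad\text{on }\{|x_t|>\varepsilon\}.\tag{3.12}$$
Here, for a constant $c'>0$, we have put $\tilde J_t=J_t-c'H_t$, and $M$ is the martingale with $M_m=0$ and increments
$$M_{t+1}-M_t=D_{t+1}-c'\big(H_{t+1}-\mathbb E[H_{t+1}\mid\mathcal F_t]\big).$$
Thus $\tilde J_t^2+(M_{t+1}-M_t)^2\le CZ_t$. By (3.9) we also have $V(x_{t+1})-V(x_t)\le CZ_t^{1/2}$ on the whole probability space. Define
$$\Xi_n=\max_{m\le k\le n}\frac{Z_k^{1/2}+|M_n-M_k|}{1+\tau(k,n)}.$$

Suppose $|x_n|>2\varepsilon$. If there is $k\in[m,n)$ with $|x_k|\le\varepsilon$, take the last one. Use the one-step bound at time $k$ and (3.12) afterwards. Since $\tau_k\le1$,
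$$\tfrac12\log\tfrac52\le V(x_n)-V(x_k)\le-c_1\tau(k+1,n)+C\,\Xi_n\big(1+\tau(k+1,n)\big).$$
If there is no such $k$, then
$$\tfrac12\log5\le V(x_m)-c_1\tau(m,n)+C\,\Xi_n\big(1+\tau(m,n)\big).$$
Consequently, for some $c_2>0$,
$$\{|x_n|>2\varepsilon\}\subseteq\{\Xi_n\ge c_2\}\cup\{V(x_m)\ge c_1\tau(m,n)/2\}.\tag{3.13}$$

For $i\ge0$ let $k_i$ be the least $k\ge m$ with $\tau(k,n)\le2^i$. If $i$ is the least index with $k\ge k_i$, then $1+\tau(k,n)\ge2^{i-1}$. Doob's inequality and (3.11) therefore give
$$\mathbb E\,\Xi_n^2\le C\sum_{i\ge0}4^{-i}\sum_{t=k_i}^n\mathbb EZ_t\le C\sum_{i\ge0}4^{-i}\,\frac{2^i+1}{\varepsilon\ell_m}\le\frac C{\varepsilon\ell_m}.$$

Next, $V(x)\le\log(1/\varepsilon)+\frac12\log(1+|x|^2)$. Sum Proposition 4 with $\varepsilon=1$ from $t_0$ to $m-1$ and take expectations. The vector $x_{t_0}$ is bounded, and Proposition 1 gives $\mathbb E\bar u_t/\ell_t\le Ca_t$ and $\mathbb E|J_t|\le C$. Hence
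$$\mathbb EV(x_m)\le\log(1/\varepsilon)+C+C\sum_{t<m}a_t .$$
Markov's inequality, applied to both events in (3.13), completes the proof. ∎

*Proof of Theorem 2(b).* If $\Sigma_1=\infty$, let first $n\to\infty$ and then $m\to\infty$ in Theorem 3. This gives convergence in probability.

Assume also $\Sigma_2<\infty$. Fix $\varepsilon\in(0,1]$ and $m\ge t_0$ with $\varepsilon\ell_m\ge C_3$. The first inequality in (3.11) gives $\sum_t\mathbb EZ_t<\infty$. So, almost surely, $Z_t\to0$ and $M_t$ converges. Since $\tau(k,n)\to\infty$ for each fixed $k$, it follows that $\Xi_n\to0$ almost surely. By (3.13), almost surely $|x_n|\le2\varepsilon$ for all large $n$. As $\varepsilon$ was arbitrary, $x_n\to0$ almost surely. ∎

### 3.3 Failure of convergence: Proofs of Theorems 2(a) and 2(c)

Let
$$z_t=\alpha_t\rho_te_t,\qquad B_t=z_t(\phi_t-\gamma\phi_{t+1})^T,\qquad\Pi_{k,n}=(I-B_{n-1})\cdots(I-B_k).$$
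These quantities are $\mathcal G$-measurable, $|z_t|+|B_t|\le Cu_t$, and
$$\theta_n=\Pi_{0,n}\theta_0+\sum_{k<n}\Pi_{k+1,n}z_kR_k.\tag{3.14}$$

Under (R), call a time $k$ *noisy* if $s^\circ\in\{S_k,S_{k+1}\}$. There are $b_0,p_0>0$ such that the finitely many reward laws in (R) give mass at most $1-p_0$ to each closed interval of length $2b_0$. If $R$ has one of these laws, then
$$\mathbb P\big[|x+zR|>b_0|z|\big]\ge p_0\qquad\text{for all }x\in\mathbb R^d,\ z\ne0.\tag{3.15}$$

**Proposition 5.** *Let $w(n)=\lceil\log^2n\rceil$.*

*(i) For $n\ge t_0$ and $0<y\le n$,*
$$\mathbb P\Big[\max_{n\le t\le n+w(n)}u_t\ge y\ \Big|\ \mathcal F_n\Big]\ge c\min\big\{1,\,w(n)(a_n/y)^{\kappa_n}\big\}.$$

*(ii) Assume (R). There is $c_3>0$ such that for every stopping time $\sigma\ge t_0$, on $\{\sigma<\infty\}$,*
$$\mathbb P\big[\,|z_k|\ge c_3u_\sigma\text{ for some noisy }k\in[\sigma,\sigma+|\mathcal S|]\ \big|\ \mathcal F_\sigma\big]\ge c .$$

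*Proof.* (i) Put $g=g_n$, $\kappa=\kappa_n$ and $y'=2y/a_n$. If $y'\le1$, then $u_n\ge a_n\ge y$. So let $y'>1$. By (3.1),
$$u_t\ge\tfrac12a_n(1-g)^{t-k}\rho_{k,t},\qquad n\le k\le t\le n+w(n).$$

We use repeated sequential trials, as in the analysis of cumulative sum tests [18]. A trial started at time $k$ follows $(1-g)^j\rho_{k,k+j}$, $j\ge0$, until it leaves the interval $(\psi_*/2,y')$. It *succeeds* if it leaves at the upper end. By (3.4) it lasts more than $j$ steps with probability at most $Ce^{-cj}$. Optional stopping in (3.6) gives, from any state,
$$\psi_*\le\psi_*/2+(\bar\rho y')^\kappa\,\mathbb P[\text{success}].$$
We have $y'\le n^C$. So we may abort each trial after $\lceil C'\log n\rceil$ steps, with $C'$ large, and still have success probability at least $p_1=c(y')^{-\kappa}$. The expected length of a trial is at most $C$.

Starting at time $n$, run trials one after another. Start no new trial after a success, or once time $n+w(n)/2$ has been reached. All trials then end by time $n+w(n)$, and a success implies the event in (i).

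Let $\bar N$ be the expected number of trials started, and let $p_2$ be the probability of a success. Both are conditional on $\mathcal F_n$. Then $p_2\ge p_1\bar N$. The expected total length is at most $C\bar N$ and at least $(1-p_2)w(n)/2$. Thus $p_2\ge cp_1w(n)(1-p_2)$, which proves (i).

(ii) Since $P$ is irreducible, the following has conditional probability at least $c$. The chain reaches $s^\circ$ at some time $t\in[\sigma+1,\sigma+|\mathcal S|]$, and $\rho_\sigma,\dots,\rho_t$ are all positive. On this event $u_t\ge cu_\sigma$ by (3.2), and the times $t-1$ and $t$ are noisy. By (1.1),
$$\frac{z_t}{\rho_t}-\gamma\lambda\frac{\alpha_t}{\alpha_{t-1}}z_{t-1}=\big((1-\lambda h_t)u_t+\lambda a_t\big)\phi(s^\circ).$$
Hence $\max\{|z_{t-1}|,|z_t|\}\ge cu_t$. ∎

*Proof of Theorem 2(a).* By Proposition 1, $\sum_t\bar u_t<\infty$ almost surely, and so $\sum_tu_t<\infty$. On this event the products $\Pi_{k,n}$ are bounded in $k$ and $n$. They converge to limits $\Pi_{k,\infty}$, which are invertible for large $k$. Dominated convergence in (3.14) gives
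$$\theta_n\to\theta_\infty=\Pi_{0,\infty}\theta_0+\sum_k\Pi_{k+1,\infty}z_kR_k .$$

Assume (R). By Proposition 5(ii) and the conditional Borel–Cantelli lemma, $z_k\ne0$ for infinitely many noisy $k$. So some coordinate of $\Pi_{k+1,\infty}z_k$ is non-zero for infinitely many noisy $k$.

We use a theorem of Lévy [14]: an almost surely convergent series of independent real random variables has no atom if the masses of the largest atoms of its terms have product zero. Applied conditionally on $\mathcal G$ to that coordinate, it gives $\mathbb P[\theta_\infty=\theta^*]=0$. ∎

*Proof of Theorem 2(c).* Fix $y\ge1$. Choose an integer $n_1\ge\max\{t_0,y\}$ and put $n_{i+1}=n_i+w(n_i)+|\mathcal S|+1$. For $n_i\le t<n_{i+1}$ we have $|\kappa_t-\kappa_{n_i}|\le Cw(n_i)/n_i$. Since $\log(1/a_{n_i})\le C\log n_i$, this gives $a_t^{\kappa_t}\le Ca_{n_i}^{\kappa_{n_i}}$. So $\Sigma_2=\infty$ implies
$$\sum_i\min\big\{1,w(n_i)(a_{n_i}/y)^{\kappa_{n_i}}\big\}=\infty .$$

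Apply both parts of Proposition 5 in each interval $[n_i,n_{i+1})$. By the conditional Borel–Cantelli lemma, almost surely $|z_k|\ge c_3y$ for infinitely many noisy $k$. The set of these times is $\mathcal G$-measurable. At each of them, (3.15) gives
$$\mathbb P\big[|\theta_{k+1}|>b_0c_3y\mid\mathcal G,R_0,\dots,R_{k-1}\big]\ge p_0 .$$
A second application of the lemma yields $\limsup_t|\theta_t|\ge b_0c_3y$ almost surely. Now let $y\to\infty$. ∎

### 3.4 The logarithmic rate: Proof of Theorem 4

If $\Sigma_1<\infty$, Theorem 2(a) gives $\varepsilon_0>0$ with $\mathbb P[|x_n|>\varepsilon_0]\ge1/2$ for large $n$, and we are done. So assume $\Sigma_1=\infty$. The hypothesis $g_t=O(1/\log t)$ gives $\ell_t\asymp\log t$ and $a_t^{\kappa_t}\ge ca_t$.

The plan is to find one reward, late enough, whose coefficient in (3.14) has size at least a constant times $\varepsilon$. Let $\eta\in(0,1)$ be a small constant, chosen below. Put
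$$y=\frac{2\varepsilon}{b_0c_3},\qquad\varepsilon_0=\frac{b_0c_3\eta}2,$$
so that $y\le\eta$. Let $m$ be the largest index with $\tau(m,n)\ge\eta$. Then $m\to\infty$ as $n\to\infty$. So for large $n$ we have $\tau(m,n)\le2\eta$ and, by Proposition 1, $\mathbb P[u_m\le\eta]\ge1/2$.

Let $\sigma$ be the first $t\ge m$ with $u_t\ge y$, and let $\sigma'=\sigma+|\mathcal S|+1$. Put $n_1=m$ and $n_{i+1}=n_i+w(n_i)$. Consider the intervals $[n_i,n_{i+1}]$ that end by time $n-|\mathcal S|-1$. They cover $[m,n]$ except for the last $O(\log^2n)$ times, whose contribution to $\tau(m,n)$ tends to zero. Summing over these intervals therefore gives
$$\sum_iw(n_i)a_{n_i}\ge\frac{c\eta}{\log n}$$
for large $n$. Apply Proposition 5(i) to them successively, using $(a_{n_i}/y)^{\kappa_{n_i}}\ge ca_{n_i}/y$. This yields
$$\mathbb P[\sigma'\le n\mid\mathcal F_m]\ge1-\prod_i\Big(1-c\min\Big\{1,\frac{w(n_i)a_{n_i}}y\Big\}\Big)\ge c\min\Big\{1,\frac{\eta}{y\log n}\Big\}.\tag{3.16}$$

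We now work on the event $\{u_m\le\eta,\ \sigma'\le n\}$, which belongs to $\mathcal F_\sigma$. By (3.2), $u_t\le C\eta$ for $\sigma\le t\le\sigma'$. By Proposition 5(ii), with conditional probability at least $c$ there is a noisy $k\in[\sigma,\sigma')$ with $|z_k|\ge c_3y$. This event belongs to $\mathcal F_{\sigma'}$.

For $t\ge\sigma'$, (3.2) gives
$$u_t\le u_{\sigma'}\rho_{\sigma',t}+\sum_{\sigma'<j\le t}a_j\rho_{j,t}.$$
So (3.5) and $\ell_j\asymp\log j$ imply
$$\mathbb E\Big[\sum_{t=\sigma}^{n-1}\bar u_t\ \Big|\ \mathcal F_{\sigma'}\Big]\le C\eta\log(e/\eta)+C\tau(m,n)\le C\sqrt\eta ,$$
with $C$ independent of $\eta$. Recall that $|B_t|\le Cu_t$. By Markov's inequality we can fix $\eta$ so small that $\sum_{t=\sigma}^{n-1}|B_t|\le1/2$ with conditional probability at least $1/2$. In that case
$$|\Pi_{k+1,n}z_k|\ge|z_k|\prod_{t=k+1}^{n-1}(1-|B_t|)\ge\frac{c_3y}2=\frac{\varepsilon}{b_0} .$$

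Let $E$ be the event that $|\Pi_{k+1,n}z_k|\ge\varepsilon/b_0$ for some noisy $k<n$. Combining (3.16) with the subsequent estimates gives
$$\mathbb P[E]\ge c\min\Big\{1,\frac1{\varepsilon\log n}\Big\}.$$
The event $E$ belongs to $\mathcal G$. On $E$ take the first such $k$, and condition on $\mathcal G$ and on all rewards other than $R_k$. Then (3.14) and (3.15) give $\mathbb P[|x_n|>\varepsilon]\ge p_0\,\mathbb P[E]$. ∎
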